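# When Can a Payment Channel Stop Rejecting? Deadline Thresholds for Balanced Poisson Traffic of Equal Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

A payment channel lets two nodes transact using a fixed pool of funds. Even when demand is balanced, fluctuations repeatedly exhaust one side and payments are rejected. Papadis and Tassiulas proposed holding transactions in buffers until their deadlines, and found an optimal policy, PMDE, for equal amounts. We ask whether buffering can make the rejections stop altogether.

We consider equal amounts, balanced Poisson arrivals, unlimited buffers and independent, identically distributed finite deadlines. Let $G(t)$ be the mean number of unexpired transactions in one direction at time $t$, with time measured in mean interarrival times. If $G(t)\ge\phi(t)\sqrt t$ eventually, for a nondecreasing $\phi\ge 1$ with convergent Kolmogorov–Erdős integral, then PMDE with sufficiently large initial balances never rejects a transaction, with probability close to one. If the reverse inequality holds with a divergent integral, every policy rejects infinitely often at every capacity.

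The long-run rejection rate has a second threshold, at deadline tails $\gamma/\sqrt t$ for a universal constant $1\le\gamma<\infty$. Below it, the optimal rate at capacity $C$ is of order $1/C$. Above it, the rate is zero for large $C$. For deadlines with finite mean $\mathbb E D$, the reciprocal of the rate is $C+1+\mathbb E D-o(1)$ as $C\to\infty$.

## 1 Introduction

Payment channel networks such as Lightning [2] move transactions off the blockchain. Two nodes lock funds in a channel and pay each other by changing how those funds are divided. A payment is possible only while its sender holds enough of them.

Equal demand in the two directions does not prevent depletion. The difference between the two flows is a random walk, which leaves every bounded interval. A channel that executes payments on arrival therefore has a finite lifetime [3]. If it keeps operating with capacity $C$ and unit payments, it rejects a fraction $1/(C+1)$ of its traffic [1, Theorem 2].

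Papadis and Tassiulas [1] gave the channel a second resource, the willingness of senders to wait. Their policy PMDE (Process or Match on Deadline Expiration) holds even feasible transactions in a buffer, so that they can later rescue transactions going the other way. For equal amounts, they proved that PMDE minimizes rejections on every sample path. They studied the size of this minimum by simulation.

We ask whether the minimum can be zero: **can a channel of finite capacity run forever and meet every deadline?** There is an obvious necessary condition. The net imbalance since time zero must be covered by the capacity and by the transactions that have not yet expired. A successful schedule needs much more, because it must absorb the imbalance of every time interval and can use each waiting transaction only once. Our main result is that the obvious condition nevertheless gives the right threshold, to the precision of an integral test.

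All our results assume equal amounts, balanced Poisson arrivals, i.i.d. finite deadlines and unlimited buffers. In this setting we contribute the following.

- We give an integral test that separates deadline distributions for which a large enough channel can avoid all rejections from those for which no channel can. The test compares the distribution with a monotone boundary (Theorem 1).
- We locate a second threshold, at which the optimal rejection rate of a large channel drops from order $1/C$ to zero. We characterize its constant through Brownian motion but do not compute it (Theorem 2).
- For deadlines with finite mean, we show that waiting adds the mean number of unexpired transactions to the capacity. This is exact for constant deadlines, and holds up to $o(1)$ as $C\to\infty$ in general (Theorem 3).
- We show that a policy that never holds a feasible transaction always has a positive rejection rate (Proposition 1).

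The main probabilistic step is a version of the Kolmogorov–Erdős test that holds simultaneously for all partitions of a random walk (Lemma 4).

Sections 2 and 3 give the background and the model. Section 4 contains the theorems, and Sections 5 and 6 draw consequences for channels and networks. Section 7 discusses earlier work and Section 8 concludes. The longer proofs are in the appendices.

## 2 Background

**Channel operation.** Nodes $A$ and $B$ have nonnegative integer balances $Q^A(t)$ and $Q^B(t)$, whose sum is the capacity $C\ge1$. An $A$-transaction moves one unit from $A$ to $B$ and is feasible when $Q^A\ge1$. The same holds symmetrically for $B$. Each transaction waits in its sender's buffer until it is executed or dropped, which must happen by its expiration time.

**The PMDE policy [1].** PMDE acts only when a pending transaction expires.

1. If the transaction is feasible, PMDE executes it.
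2. Otherwise, if the opposite buffer is nonempty, PMDE executes the opposite transaction with the earliest expiration and then the expiring one. This match leaves the balances unchanged.
3. Otherwise, PMDE drops the expiring transaction.

**The Kolmogorov–Erdős test.** For nondecreasing $\phi:[1,\infty)\to[1,\infty)$, put
$$\mathcal I(\phi)=\int_1^\infty \phi(t)\,e^{-\phi(t)^2/2}\,\frac{dt}{t}.$$
A simple symmetric random walk exceeds $\phi(n)\sqrt n$ for infinitely many $n$ with probability one if $\mathcal I(\phi)=\infty$, and with probability zero otherwise [4, 5].

## 3 Problem formulation

The buffers are empty at time zero. Transactions arrive at the points $t_1<t_2<\cdots$ of a Poisson process of rate one. For rate $\lambda$ in each direction, this means measuring time in units of $1/(2\lambda)$.

Transaction $n$ has direction $\epsilon_n=+1$ (from $A$) or $-1$ (from $B$), each with probability $1/2$. It expires at $\tau_n=t_n+d_n$, where the $d_n$ are copies of a random variable $D\in[0,\infty)$. All these variables are independent. If $d_n=0$, the arrival is handled before the expiration. Almost surely there are no other ties.

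Let $R^\pi(t)=R^\pi_A(t)+R^\pi_B(t)$ count the transactions dropped by time $t$ under policy $\pi$, split by sender. We omit the superscript for PMDE. In our lower bounds, $\pi$ may know the whole future. We write $q=\min(Q^A(0),Q^B(0))$.

The deadline distribution enters through
$$G(t)=\tfrac12\,\mathbb E\min(D,t)=\tfrac12\int_0^t\mathbb P(D>s)\,ds .$$
This is the mean number of transactions in one direction that have arrived but not expired by time $t$. It is nondecreasing and concave, with $G(0)=0$, $G(t)\le t/2$ and $G(t)=o(t)$.

Let $\mathcal P_n$ be the set of partitions of $[n]=\{1,\dots,n\}$ into nonempty intervals. The set $\mathcal P_0$ consists of the empty partition. For an integer interval $J$ and a sign $\sigma$, define
$$S(J)=\sum_{k\in J}\epsilon_k,\qquad N^\sigma(J)=\#\{k\in J:\ \epsilon_k=\sigma,\ \tau_k>t_{1+\max J}\}.$$
Thus $S(J)$ is the imbalance of $J$, and $N^\sigma(J)$ counts its transactions of direction $\sigma$ that outlive it. Both depend only on the i.i.d. triples $\omega_k=(\epsilon_k,d_k,t_{k+1}-t_k)$ with $k\in J$.

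Appendix A collects the notation.

## 4 Loss-free operation of a payment channel

### 4.1 General case: an integral test

> **Theorem 1.** In the model of Section 3, let $\phi:[1,\infty)\to[1,\infty)$ be nondecreasing.
>
> (i) Suppose $\mathcal I(\phi)<\infty$ and $G(t)\ge\phi(t)\sqrt t$ for all large $t$. Then there is $C_0$, depending on the law of $D$, such that for every $C\ge C_0$ and all initial balances, PMDE almost surely drops only finitely many transactions. The probability that it never drops one tends to $1$ as $q\to\infty$.
>
> (ii) Suppose $\mathcal I(\phi)=\infty$ and $G(t)\le\phi(t)\sqrt t$ for all large $t$. Then, for every capacity, every policy almost surely drops infinitely many transactions.

Since deadlines are finite, a channel that never drops a transaction executes each one in finite time.

We begin by expressing rejections in terms of partitions. Define
$$V(n)=\max_{P\in\mathcal P_n}\ \sum_{J\in P}\Big(\max_{\sigma=\pm}\big(\sigma S(J)-2N^\sigma(J)\big)-C\Big).$$

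**Lemma 1.** (a) For every policy $\pi$ and every $n$,
$$R_A^\pi(t_{n+1})\ge S([n])-N^+([n])-C,\qquad R^\pi(t_{n+1})\ge V(n).$$

(b) If PMDE drops an $A$-transaction at a time $T\in[t_n,t_{n+1})$, then there are $P\in\mathcal P_n$ and signs $(\sigma_J)_{J\in P}$ such that
$$R_A(T)\le\sum_{J:\,\sigma_J=+}S(J)-\sum_{J\in P}N^{\sigma_J}(J)-\frac C2\,(|P|-1)-q. \tag{1}$$
The symmetric statements hold for $B$.

*Proof.* (a) Before $t_{n+1}$, the number of executed $A$-transactions exceeds the number of arrived $B$-transactions by at most $C$. All but $N^+([n])$ of the arrived $A$-transactions have expired. This gives the first bound.

For the second, fix $P$ and give each part $J$ the period $[t_{\min J},t_{1+\max J})$. Call a transaction *inner* if it expires in the period in which it arrives, and *crossing* otherwise. The directions of the inner transactions of $J$ sum to $S(J)-N^+(J)+N^-(J)$. The directions of the transactions executed during a period sum to at most $C$ in absolute value. Hence, for either sign $\sigma$,
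$$\sigma\big(S(J)-N^+(J)+N^-(J)\big)\le C+r_J+e_J,$$
where $r_J$ counts the dropped inner transactions of $J$, and $e_J$ counts the crossing transactions executed during its period.

Subtracting $N^+(J)+N^-(J)$ turns the left side into $\sigma S(J)-2N^\sigma(J)$. Now sum over $J$ and use $\sum_J e_J\le\sum_J(N^+(J)+N^-(J))$.

(b) Call the expiration of a pending infeasible transaction a *shortage*, with the direction of that transaction. Its *reach* is the expiration time of the opposite transaction matched with it, or $\infty$ if it ends in a drop. No opposite transaction pending at a shortage expires before the reach.

Put $s_0=T$ and $\sigma_j=(-1)^j$. Given $s_j>0$, let $s_{j+1}$ be the last time before $s_j$ at which there is a shortage of direction $-\sigma_j$ with reach greater than $s_j$. If there is none, put $s_{j+1}=0$ and stop. This divides $(0,T]$ into $m$ periods $(s_{j+1},s_j]$ with alternating signs $\sigma_j$. Each period ends with a shortage of its own sign, and the latest period is positive.

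A period of sign $\sigma$ has two properties.

- **(P1)** No transaction of direction $-\sigma$ is dropped in it.
- **(P2)** Every transaction of direction $\sigma$ that leaves its buffer during the period both arrives and expires in the period.

Property (P1) holds because a drop has infinite reach. For (P2), the transaction leaves either at its own expiration or as the match in a shortage of direction $-\sigma$. By the choice of $s_{j+1}$, in both cases it expires by $s_j$. It was therefore not pending at $s_{j+1}$, when all pending transactions of its direction expired after $s_j$.

The nonempty sets of arrivals in the periods form a partition $P\in\mathcal P_n$ with $|P|\le m$. Give each part the sign of its period. Let $a(J)$ and $a'(J)$ be its numbers of $A$- and $B$-transactions.

Let $X$ count the $A$-transactions that leave their buffer in positive periods, and let $X'$ count the $B$-transactions executed in positive periods. By (P2),
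$$X\le\sum_{\sigma_J=+}\big(a(J)-N^+(J)\big).$$

Now consider a $B$-transaction that arrives in a positive period, or is counted in $N^-(J)$ for a negative part $J$. It has left its buffer by time $T$, since that buffer is empty at $T$. By (P2) it left in a positive period, and by (P1) it was executed. Thus
$$X'\ge\sum_{\sigma_J=+}a'(J)+\sum_{\sigma_J=-}N^-(J).$$

By (P1), all drops of $A$-transactions occur in positive periods. So $X-R_A(T)-X'$ is the net decrease of $Q^A$ summed over those periods. Each positive period ends with $Q^A=0$, and starts with $Q^A=C$ unless it starts at time zero. The sum is therefore $Cm/2$ for even $m$, and $C(m-1)/2+Q^A(0)$ for odd $m$. Both are at least $C(m-1)/2+q$, and (1) follows. ∎

The partition in (1) depends on the sample path, so we need estimates that hold for all partitions at once. The next lemma supplies them.

**Lemma 2.** Let $\omega_1,\omega_2,\dots$ be independent. For each integer interval $J$, let $Y(J)\ge0$ be a function of $(\omega_k)_{k\in J}$.

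(a) Let $0<\beta<1$ and $p>1/\beta$. Suppose $\|\max_{J\subseteq I}Y(J)\|_p\le u|I|^\beta$ for a constant $u$ and every interval $I$. Then there is a constant $\kappa$ such that
$$F_Y(n)=\max_{0\le m\le n}\ \max_{P\in\mathcal P_m}\ \sum_{J\in P}\big(Y(J)-\kappa|J|^\beta\big)$$
satisfies $\|F_Y(n)\|_p\le\kappa n^\beta$ for all $n$.

(b) Suppose $\|Y(J)\|_{60}\le u|J|^{3/10}$ for every $J$. Then there are a constant $\kappa$ and an almost surely finite $\Xi$ such that
$$\sum_{J\in P}Y(J)\le\kappa\sum_{J\in P}|J|^{2/5}+\Xi\qquad\text{for all } n \text{ and } P\in\mathcal P_n .$$

The proof, in Appendix B, charges each part to a node of the dyadic tree and bounds the best subtree recursively.

By Doob's inequality, part (a) applies to $Y(J)=|S(J)|$ with $\beta=1/2$ and $p=4$. Denote the resulting absolute constant by $\kappa_0$ and the resulting maximum by $F(n)$. Changing one direction changes $F(n)$ by at most $2$. The bounded differences inequality [8] says that such a function of $n$ independent variables exceeds its mean by $z\sqrt n$ with probability at most $e^{-z^2/2}$. Hence
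$$\mathbb E F(n)\le\kappa_0\sqrt n,\qquad \mathbb P\big(F(n)\ge(\kappa_0+z)\sqrt n\big)\le e^{-z^2/2}\quad(z\ge0). \tag{2}$$

We need two further estimates, one for the waiting transactions and one for the imbalances.

**Lemma 3.** (a) For every $p\ge2$ there is $c_p$ such that $\|N^\sigma(J)-G(|J|)\|_p\le c_p\big(1+\sqrt{G(|J|)}\big)$ for all $J$ and $\sigma$.

(b) Let $h\ge0$ satisfy $h(\ell)\le\min(G(\ell),\ell^{3/5})$ for all large $\ell$. Then there are a constant $\kappa$ and an almost surely finite $\Xi$ such that, for all $n$ and $P\in\mathcal P_n$,
$$\sum_{J\in P}\min_\sigma N^\sigma(J)\ge\sum_{J\in P}\big(h(|J|)-\kappa|J|^{2/5}\big)-\Xi .$$

**Lemma 4.** Let $\psi\ge\kappa_0+1$ be nondecreasing with $\mathcal I(\psi)<\infty$. Almost surely, for all large $n$ and every $P\in\mathcal P_n$,
$$\sum_{J\in P}|S(J)|\le\sum_{J\in P}\psi(|J|)\sqrt{|J|}.$$

Lemma 3 is proved in Appendix B and Lemma 4 in Appendix C. The idea behind Lemma 4 is that concavity of the square root makes splitting expensive. Inequality (2) rules out all partitions except those in which one part covers almost everything. These remaining partitions raise the probability of a large deviation by only a constant factor.

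*Proof of Theorem 1.* (i) Replacing $\phi$ by $\min(\phi,t^{1/20})$ preserves the hypotheses, so assume $\phi(t)\le t^{1/20}$. Put
$$h(\ell)=\phi(\ell)\sqrt\ell,\qquad \psi=\max(\phi-1/\phi,\ \kappa_0+1).$$
The function $\psi$ is nondecreasing. Since $\phi\to\infty$, eventually $\phi^2-2\le\psi^2\le\phi^2$, so $\mathcal I(\psi)<\infty$.

Let $\kappa$ be given by Lemma 3(b). For large $\ell$ we have $h(\ell)-\psi(\ell)\sqrt\ell\ge\ell^{9/20}$. So there is $q_0>0$ with
$$h(\ell)-\kappa\ell^{2/5}+q_0\ge\psi(\ell)\sqrt\ell\qquad\text{for all }\ell\ge1 .$$
Lemmas 3(b) and 4 now show that
$$\Theta=\sup_n\ \max_{P\in\mathcal P_n}\ \sum_{J\in P}\Big(|S(J)|-\min_\sigma N^\sigma(J)-q_0\Big)$$
is almost surely finite. Note that $\Theta$ does not depend on the capacity or the balances.

If $C\ge2q_0$, then (1) gives $R_A(T)\le\Theta+q_0-q$ at every time $T$ at which an $A$-transaction is dropped. The same holds for $B$, so
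$$R(\infty)\le2(\Theta+q_0-q)^+ .$$
Since $C\ge 2q$, both assertions follow.

(ii) The function $\psi=\phi+1/\phi$ is nondecreasing and satisfies $\phi^2\le\psi^2\le\phi^2+3$, so $\mathcal I(\psi)=\infty$. By the Kolmogorov–Erdős test, almost surely $S([n])>\psi(n)\sqrt n$ for infinitely many $n$. For large such $n$, the law of the iterated logarithm forces $\phi(n)\le\log n$.

Lemma 3(a) with $p=20$ and the Borel–Cantelli lemma give
$$N^+([n])\le G(n)+n^{1/10}\big(1+\sqrt{G(n)}\big)$$
for all large $n$. Along the sequence above, therefore,
$$S([n])-N^+([n])\ge\frac{\sqrt n}{\log n}-O(n^{2/5})\longrightarrow\infty .$$
Lemma 1(a) completes the proof. ∎

### 4.2 The long-run rejection rate

A channel may reject infinitely many transactions and still reject a vanishing fraction of them. Lemma 1 also identifies this fraction.

**Corollary 1.** Almost surely, $R(t)/t$ and $V(n)/n$ both converge to
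$$b(C):=\sup_n\ \mathbb E V(n)/n,$$
and every policy has $\liminf_{t} R^\pi(t)/t\ge b(C)$.

*Proof.* Concatenating partitions shows that $V$ is a superadditive process over the i.i.d. sequence $(\omega_k)$, and $|V(n)|\le(C+3)n$. By Kingman's theorem [9], $V(n)/n\to b(C)$ almost surely. The one-part partition and Lemma 3(a) give $\mathbb EV(n)\ge-o(n)$, so $b(C)\ge0$.

The lower bound follows from Lemma 1(a) and $t_n/n\to1$. For the upper bound, write $\mathbf 1\{\sigma=+\}=(1+\sigma)/2$ in (1). This gives $2R_A(T)\le S([n])+V(n)+C$, and hence $\limsup R_A(t)/t\le b(C)/2$. The same holds for $B$. ∎

Let $W$ be standard Brownian motion, and define
$$\Psi(c)=\sup_{0=s_0<\dots<s_m=1}\ \sum_{i=1}^m\Big(|W(s_i)-W(s_{i-1})|-2c\sqrt{s_i-s_{i-1}}\Big),$$
$$\gamma=\inf\{c\ge0:\ \Psi(c)<\infty\text{ almost surely}\}.$$
The supremum runs over all finite partitions of $[0,1]$.

> **Theorem 2.** The constant $\gamma$ satisfies $1\le\gamma<\infty$. In the model of Section 3:
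>
> (i) If $\liminf_{t\to\infty}G(t)/\sqrt t>\gamma$, then $b(C)=0$ for all sufficiently large $C$.
>
> (ii) If $\limsup_{t\to\infty}G(t)/\sqrt t<\gamma$, then there is $\theta>0$, depending on the law of $D$, such that $\theta/C\le b(C)\le1/(C+1)$ for all $C\ge1$.

The proof is in Appendix D.

### 4.3 Special case: deadlines with finite mean

When $\mathbb ED<\infty$, Theorem 2(ii) applies and the rate can be found much more precisely. The following result extends the balanced bufferless formula of [1] to channels with buffers.

> **Theorem 3.** In the model of Section 3, suppose $\mathbb ED<\infty$. For every $C\ge1$,
> $$\frac1{C+1+\mathbb ED}\ \le\ b(C)\ \le\ \frac{1+C\,(0.83)^C}{C+1+\mathbb E\min(D,C)} .$$
> In particular, $1/b(C)=C+1+\mathbb ED-o(1)$ as $C\to\infty$. If $D$ is constant, the left inequality is an equality for every $C$.

The proof is in Appendix E. With rate $\lambda$ in each direction and payments of amount $v$, waiting is thus worth $2\lambda v\,\mathbb ED$ coins of capacity in a large channel, whatever the shape of the deadline distribution.

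## 5 Consequences for deadlines and policies

### 5.1 Particular deadline distributions

Integrating the tail of $D$ and applying Theorems 1 and 2 gives the following picture. Here $c>0$, and $C$ is sufficiently large for the given distribution.

| $\mathbb P(D>t)$ is asymptotic to | Rate $b(C)$ | Total rejections under PMDE |
|---|---|---|
| $c\,t^{-\alpha}$, $\alpha>1/2$ | order $1/C$ | infinite |
| $c/\sqrt t$, $c<\gamma$ | order $1/C$ | infinite |
| $c/\sqrt t$, $c>\gamma$ | $0$ | infinite |
| $c\sqrt{(\log\log t)/t}$, $c<\sqrt2$ | $0$ | infinite |
| $c\sqrt{(\log\log t)/t}$, $c>\sqrt2$ | $0$ | finite |
| $c\,t^{-\alpha}$, $0<\alpha<1/2$ | $0$ | finite |

The regime depends only on the tail. For example, loss-free operation is possible even if 99% of senders refuse to wait at all.

The required capacity does depend on the whole distribution. Comparing $V(n)$ with its bufferless version gives $b(C)\ge1/(C+1)-2\,\mathbb P(D>0)$. So the assumption of large capacity cannot be removed from Theorems 1(i) and 2(i).

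Theorem 3 applies to the symmetric fixed-amount experiment of [1]. There the capacity is six payments and each side sends one payment every three seconds on average. With deadlines uniform on $[0,120]$ seconds, $\mathbb ED=40$ in our units. No policy can then serve more than $46/47$ of the traffic in the long run. A constant deadline of 60 seconds attains exactly this fraction, against $6/7$ without buffers.

### 5.2 The need to hold feasible transactions

Call a policy *eager* if it never leaves a feasible transaction waiting.

**Proposition 1.** In the model of Section 3, for every $C$ and every law of $D$, every eager policy has $\liminf_t R^\pi(t)/t>0$ almost surely.

*Proof.* Choose $x$ with $\mathbb P(D\le x)>0$, and divide time into slots of length $2x+2$. Call a slot *bad* if its only arrivals are the following, all with $d_n\le x$:

- $C+1$ transactions from $A$ in the first time unit of its first half;
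- $C+1$ transactions from $B$ in the first time unit of its second half.

Almost surely a positive fraction of the slots are bad.

Since $C\ge1$, an eager policy has an empty buffer at the start of each slot. If $B$'s buffer is empty, at most $C$ transactions can be executed in the first half of a bad slot, so one is dropped. If $A$'s buffer is empty, it is empty again at the midpoint, and the second half forces a drop. ∎

## 6 Extensions to a network setting

Theorem 1(i) extends to a finite network with pairwise balanced demand. Suppose each transacting pair has a fixed route, deadlines are end-to-end, and multihop execution is atomic and instantaneous. Suppose also that each pair's traffic satisfies the hypotheses of Theorem 1(i) in its own time unit.

For each pair, reserve $q$ units on both sides of every channel on its route. The reserved funds behave as a single channel, on which the pair can run PMDE. By a union bound, the probability that the network never rejects a payment tends to one as $q\to\infty$.

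Demand that balances only around longer cycles is not covered by this argument.

## 7 Related work

The model, PMDE and its sample-path optimality are due to Papadis and Tassiulas [1]. Lifetimes without buffering are analyzed in [3] for one channel and in [11] for networks. Queueing at depleted channels is part of the Spider protocol [12]. Bai, Xu and Wang [13] study reordering and the waiting time of a single patient transaction. Bienkowski et al. [14] study online admission of arbitrary transaction sequences. We know of no earlier criterion for a finite channel to meet all deadlines forever under random demand.

The closest mathematical precedent is the work of Holroyd, Pemantle, Peres and Schramm [6] on matching two Poisson processes on the line. Every translation-invariant perfect matching has typical distance $X$ with $\mathbb E\sqrt X=\infty$, and some matching has $\mathbb P(X>r)=O(r^{-1/2})$. This explains the exponent $1/2$, and the first bound in Lemma 1(a) is of the same type as their discrepancy count. In their setting, the matching chooses which points travel far. Here each transaction brings an independent deadline that must be respected online. Their upper bound therefore does not give a schedule, and it does not identify either threshold.

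In queueing theory, Kruk, Lehoczky, Ramanan and Shreve [7] obtain a doubly reflected Brownian limit for the earliest-deadline-first queue with reneging, in which the loss depends on the deadlines through their mean. Theorem 3 is a two-sided counterpart, with nonasymptotic bounds that determine the effective capacity to within $o(1)$. Losses in two-sided queues with constant deadlines are treated in [15], and comparisons with constant deadlines for a single server appear in [16]. The constant-deadline formula is of this classical type, and the new part of Theorem 3 concerns general distributions. The benefit of matching agents only at their deadlines was studied in a different market model by Akbarpour, Li and Oveis Gharan [17].

Maxima over partitions have been studied for squared increments by Lewko and Lewko [18], and for absolute Brownian increments with a constant penalty per part by Dunlap [19]. Our penalty grows at essentially the same rate as the increments. The backward construction in Lemma 1 is a minimum-cut certificate, in the spirit of busy-period arguments for deadline scheduling. The recursion in the proof of Lemma 2 has the form studied by Derrida and Retaux [20].

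## 8 Conclusion

Under balanced Poisson traffic of equal payments, a channel of finite capacity can meet every deadline forever, with high probability, if enough senders are very patient. The Kolmogorov–Erdős integral measures how much patience is needed. This regime is an idealization, since it requires deadlines of infinite mean. For finite means, Theorem 3 gives the rate at which patience replaces liquidity.

We have not determined the value of $\gamma$, the rejection rate when $G(t)\sim\gamma\sqrt t$, or the smallest capacity that suffices in Theorem 1. Unequal amounts also remain to be treated.

## A Summary of notation

| Symbol | Meaning |
|---|---|
| $C$, $q$ | Capacity and smaller initial balance |
| $t_n$, $\tau_n$, $\epsilon_n$ | Arrival time, expiration time and direction of transaction $n$ |
| $D$, $G(t)$ | Maximum buffering time, and $\frac12\mathbb E\min(D,t)$ |
| $R(t)$, $b(C)$ | Rejections under PMDE and their long-run rate |
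| $\mathcal P_n$ | Partitions of $[n]$ into intervals |
| $S(J)$ | Imbalance of $J$ |
| $N^\sigma(J)$ | Number of transactions of $J$ in direction $\sigma$ that outlive $J$ |
| $F(n)$, $\kappa_0$ | The maximum and the constant in (2) |
| $\mathcal I(\phi)$ | Kolmogorov–Erdős integral |

## B Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* (a) A *block* is an integer interval of the form $(i2^j,(i+1)2^j]$ with $i,j\ge0$. Put
$$U(I)=\max_{J\subseteq I}Y(J),\qquad \rho=2^{1/p-\beta}<1,\qquad \eta=\frac{u+1}{1-\rho}.$$
For a block $I$ with halves $I'$ and $I''$, define
$$H(I)=\big(U(I)+H(I')+H(I'')-\eta^2|I|^\beta\big)^+ ,$$
omitting the two middle terms if $I$ is a singleton.

We claim that $\|H(I)\|_p\le\eta|I|^\beta$. This is clear for singletons. For $y,z\ge0$ and $w>0$,
$$y+z-w\le\max(y,z)+yz/w,$$
as is seen by comparing $\min(y,z)$ with $w$. Since $H(I')$ and $H(I'')$ are independent, induction gives
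$$\|H(I)\|_p\le u|I|^\beta+2^{1/p}\eta\,(|I|/2)^\beta+\frac{\eta^2(|I|/2)^{2\beta}}{\eta^2|I|^\beta}\le(u+\rho\eta+1)|I|^\beta=\eta|I|^\beta .$$

Now fix $P\in\mathcal P_m$ with $m\ge1$. Let $I_0=[2^j]$ be the smallest block containing $[m]$, so that $2^j<2m$. Let $\mathcal T$ be the set of blocks within $I_0$ that contain a part of $P$. This is a subtree rooted at $I_0$, so the recursion gives
$$\sum_{I\in\mathcal T}\big(U(I)-\eta^2|I|^\beta\big)\le H(I_0).$$
The smallest block containing a part is either a singleton or has both of its middle elements in that part. Distinct parts therefore have distinct smallest blocks, and
$$\sum_{J\in P}Y(J)\le\sum_{I\in\mathcal T}U(I).$$

It remains to bound $\sum_{I\in\mathcal T}|I|^\beta$. For each size $L$, at most one block of $\mathcal T$ extends beyond $m$. Together these blocks contribute $O(m^\beta)$, and $m^\beta\le\sum_J|J|^\beta$.

Every other block of size $L$ satisfies $|I|^\beta=L^{\beta-1}\sum_J|I\cap J|$. A block of $\mathcal T$ that meets $J$ contains an endpoint of $J$, since otherwise it would contain no part. So at most two blocks of each size meet $J$, and the total contribution of $J$ is at most
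$$\sum_{L=1,2,4,\dots}L^{\beta-1}\min(|J|,2L)=O(|J|^\beta).$$

For large enough $\kappa$, it follows that $0\le F_Y(n)\le\sum_{2^j<2n}H([2^j])$. The right side has norm $O(n^\beta)$. Increasing $\kappa$ only decreases $F_Y$, which proves (a).

(b) An interval $I$ has at most $|I|^2$ subintervals, so
$$\|U(I)\|_{60}\le u|I|^{3/10+1/30}=u|I|^{1/3}.$$
Apply (a) with $\beta=1/3$ and $p=60$. Markov's inequality gives $\mathbb P(F_Y(2^{j+1})>2^{2j/5})=O(2^{-4j})$. By the Borel–Cantelli lemma and the monotonicity of $F_Y$, there is an almost surely finite $\Xi$ with $F_Y(n)\le n^{2/5}+\Xi$ for all $n$. Finally, $n^{2/5}\le\sum_{J\in P}|J|^{2/5}$ for every $P\in\mathcal P_n$. ∎

*Proof of Lemma 3.* (a) Put $\ell=|J|$ and look backward from $t_{1+\max J}$. The ages of the transactions of $J$ are distributed as the first $\ell$ points of a unit-rate Poisson process with i.i.d. marks. Let $\Gamma$ be its $\ell$-th point.

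The points whose direction is $\sigma$ and whose buffering time exceeds their age form a Poisson process $M$ with mean function $G$. Moreover, $N^\sigma(J)=M(\Gamma)$. Let
$$X=\sup_{t\ge0}\frac{|M(t)-G(t)|}{1+t/\ell}\le\sum_{j\ge0}2^{1-j}\sup_{t\le2^j\ell}|M(t)-G(t)| .$$
A centered Poisson variable of parameter $\mu$ has $L^{2p}$ norm $O(1+\sqrt\mu)$. Doob's inequality and $G(2^j\ell)\le2^jG(\ell)$ therefore give $\|X\|_{2p}=O(1+\sqrt{G(\ell)})$.

Concavity and monotonicity give $|G(\Gamma)-G(\ell)|\le G(\ell)\,|\Gamma/\ell-1|$. Hence
$$|N^\sigma(J)-G(\ell)|\le X\,(1+\Gamma/\ell)+G(\ell)\,|\Gamma/\ell-1| .$$
The claim follows from the Cauchy–Schwarz inequality, $\|\Gamma/\ell-1\|_{2p}=O(\ell^{-1/2})$ and $G(\ell)\le\ell$.

(b) Abbreviate $h=h(\ell)$, $G=G(\ell)$ and $N=N^\sigma(J)$. If $1\le h\le G$, then
$$(h-N)^+\le\frac hG\,|N-G| .$$
By (a), this has $L^{60}$ norm $O(h/\sqrt G)=O(\sqrt h)$. If $h<1$, or $\ell$ is one of the finitely many exceptional lengths, then $(h-N)^+$ is bounded. So Lemma 2(b) applies to $Y(J)=\max_\sigma(h(|J|)-N^\sigma(J))^+$. ∎

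## C Proof of Lemma 4

**Reduction.** The function $xe^{-x^2/2}$ decreases on $[1,\infty)$, so $\psi(t)e^{-\psi(t)^2/2}\log t\le\mathcal I(\psi)$. Hence $\psi(t)^2\ge2\log\log t-O(1)$.

Capping $\psi$ at $\max\big(\kappa_0+1,\,1.5\sqrt{\log\log\max(t,3)}\big)$ keeps the integral finite and strengthens the conclusion. We may therefore assume that, for large $t$,
$$\kappa_0+1.4\sqrt{\log\log t}\le\psi(t)\le1.5\sqrt{\log\log t}. \tag{3}$$

Call a partition *bad* if it violates the inequality of the lemma. Define $a$ by $0.13\sqrt a=2\kappa_0+2$. For large $k$, put
$$T=2^k,\qquad x=\psi(T/2),\qquad\delta=\lceil aT/x^2\rceil .$$
Then $x\to\infty$ and $\delta=o(T)$. Fix an integer $u\in(T,2T]$. We will show, uniformly in $k$ and $u$, that
$$\mathbb P\big(\text{some bad }P\in\mathcal P_n\text{ exists with }\max(T,u-\delta)<n\le u\big)=O\big(x^{-1}e^{-x^2/2}\big). \tag{4}$$

This suffices. At most $x^2$ values of $u$ are needed to cover $(T,2T]$, so the probability of a bad partition in that range is $O(xe^{-x^2/2})$. By monotonicity,
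$$xe^{-x^2/2}\log2\le\int_{T/4}^{T/2}\psi(t)e^{-\psi(t)^2/2}\,\frac{dt}t .$$
These probabilities are thus summable over $k$, and the Borel–Cantelli lemma applies.

To prove (4), write the length of the longest part of $P$ as $n-r$.

**Case 1: $r\ge\delta$.** Put $w(\ell)=(\psi(\ell)-\kappa_0)\sqrt\ell$. A bad partition satisfies $F(u)>\sum_Jw(|J|)$.

For large $k$, whenever $s\ge\delta$ and $1\le\ell\le s$,
$$w(\ell)\ge0.9\,x\,\ell/\sqrt s. \tag{5}$$
Indeed, if $\ell\ge\sqrt T$, then (3) gives $\psi(\ell)-\kappa_0\ge0.9x$. If $\ell<\sqrt T$, then $w(\ell)\ge\ell\,T^{-1/4}$, while $x/\sqrt s\le x^2/\sqrt{aT}\le T^{-1/4}$.

If $r\ge n/2$, all parts have length at most $n/2$. Then (5) with $s=n/2$ gives $\sum_Jw(|J|)\ge1.2\,x\sqrt n$.

If $r<n/2$, the longest part has length greater than $T/2$. Apply (5) with $s=r$ to the other parts. Using $\sqrt{n-r}\ge\sqrt n-\sqrt{r/2}$, we get
$$\sum_Jw(|J|)\ge(x-\kappa_0)\sqrt{n-r}+0.9\,x\sqrt r\ge(x-\kappa_0)\sqrt n+0.19\,x\sqrt r .$$
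The last term is at least $0.19\sqrt{aT}\ge(2\kappa_0+2)\sqrt u$.

Moreover, $x(\sqrt u-\sqrt n)\le x\delta/\sqrt u=o(\sqrt u)$. In both situations, for large $k$, a bad partition therefore forces $F(u)\ge(\kappa_0+x+1)\sqrt u$. By (2), this has probability at most $e^{-(x+1)^2/2}\le x^{-1}e^{-x^2/2}$.

**Case 2: $r<\delta$.** The longest part contains the fixed interval $M=(\delta,u-2\delta]$, and $|M|\ge T/2$. Cut that part at the two ends of $M$. The pieces and parts to the left of $M$ partition $[\delta]$, and those to the right partition $(u-2\delta,n]$.

Let $F'=F(\delta)$, and let $F''$ be the copy of $F(2\delta)$ built from the directions in $(u-2\delta,u]$. The two cut-off pieces have lengths at most $\delta$ and $2\delta$. Since $\psi\ge\kappa_0$, a bad partition forces
$$|S(M)|+F'+F''+3\kappa_0\sqrt\delta>x\sqrt{|M|}.$$
Equivalently,
$$\frac{|S(M)|}{\sqrt{|M|}}>x-\frac Zx,\qquad\text{where } Z=\frac{x\,(F'+F''+3\kappa_0\sqrt\delta)}{\sqrt{|M|}} . \tag{6}$$
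The variable $Z\ge0$ is independent of $S(M)$. Since $x^2\delta/|M|\le4a$, inequality (2) shows that $\mathbb Ee^{2Z}$ is bounded uniformly in $k$ and $u$.

Pinelis [10] proved that the tail of a normalized sum of independent fair signs is at most $2e^3/9$ times the standard Gaussian tail. In particular,
$$\mathbb P\big(|S(M)|\ge z\sqrt{|M|}\big)\le4z^{-1}e^{-z^2/2}\qquad(z>0).$$
If $Z\le x^2/2$, then $z=x-Z/x$ satisfies $z\ge x/2$ and $e^{-z^2/2}\le e^{-x^2/2}e^Z$. So the probability of (6) is at most
$$8x^{-1}e^{-x^2/2}\,\mathbb Ee^Z+e^{-x^2}\,\mathbb Ee^{2Z}=O\big(x^{-1}e^{-x^2/2}\big).$$
This proves (4) and the lemma. ∎

## D Proof of Theorem 2

Let $\Psi_m(c)$ be the maximum defining $\Psi(c)$, restricted to division points in $\{0,1/m,\dots,1\}$. It is at least $-2c$. By continuity, it increases to $\Psi(c)$ along $m=2^j$.

For $n=m\ell$, let $\Psi_{m,n}(c)$ be the maximum of $\sum_J(|S(J)|-2c\sqrt{|J|})$ over partitions of $[n]$ whose parts end at multiples of $\ell$. The central limit theorem and Fatou's lemma give
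$$\mathbb E\Psi_m(c)\le\liminf_{\ell\to\infty}\ \mathbb E\Psi_{m,n}(c)/\sqrt n . \tag{7}$$

**Finiteness of $\gamma$.** We have $\Psi_{m,n}(\kappa_0/2)\le F(n)$. By (2), (7) and monotone convergence, $\mathbb E\Psi(\kappa_0/2)\le\kappa_0$. Thus $\gamma\le\kappa_0/2$.

**Part (ii).** Choose $c$ with $\limsup G(t)/\sqrt t<c<\gamma$. Then $\Psi(c)=\infty$ with positive probability, so $\mathbb E\Psi_m(c)>2$ for some $m$.

The partitions defining $\Psi_{m,n}$ use at most $m^2$ different parts. For large $\ell$, Lemma 3(a) gives $\mathbb E(N^\sigma(J)-c\sqrt{|J|})^+=O(n^{1/4})$ for each of them. By (7), there is therefore an integer $\ell_0$, independent of $C$, such that
$$\mathbb EV(n)\ge\sqrt n-mC\qquad\text{for } n=m\ell,\ \ell\ge\ell_0 .$$
Take $\ell=4m\ell_0C^2$. Then $\sqrt n\ge2mC$, and Corollary 1 gives
$$b(C)\ge\frac1{2\sqrt n}=\frac1{4m\sqrt{\ell_0}\,C}.$$
For the upper bound, $V(n)$ can only increase when all buffering times are set to zero. The bufferless rate is $1/(C+1)$ by [1, Theorem 2].

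**An estimate above $\gamma$.** We claim that for each $c>\gamma$ there is an integer $\kappa_1\ge0$ such that
$$X_n:=\max_{P\in\mathcal P_n}\sum_{J\in P}\big(|S(J)|-2c\sqrt{|J|}-\kappa_1\big)\quad\text{satisfies}\quad X_n^+/n\to0\text{ in probability.} \tag{8}$$

This concerns only the law of the directions. We may thus take $S([k])=W(T_k)$, where $T_0=0$ and $T_k$ is the first time after $T_{k-1}$ at which $W$ has moved by one. The gaps $T_k-T_{k-1}$ are i.i.d., with mean one and all moments finite.

Let $T(J)$ be the sum of the gaps indexed by $J$. The variables
$$Y(J)=\big|\sqrt{T(J)}-\sqrt{|J|}\big|\le\frac{\big|T(J)-|J|\big|}{\sqrt{|J|}}$$
have bounded $L^{60}$ norms. Fix $c'\in(\gamma,c)$. By Lemma 2(b), for large enough $\kappa_1$ every partition satisfies
$$\sum_J2c'\sqrt{T(J)}\le\sum_J\big(2c\sqrt{|J|}+\kappa_1\big)+2c'\Xi .$$

On the event $T_n<2n$, whose probability tends to one, append the interval $[T_n,2n]$ to the induced partition of $[0,T_n]$. This gives
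$$X_n\le\Psi^{[0,2n]}(c')+2c'\sqrt{2n}+2c'\Xi ,$$
where $\Psi^{[0,2n]}$ is the analogue of $\Psi$ on $[0,2n]$. By Brownian scaling, $\Psi^{[0,2n]}(c')$ has the law of $\sqrt{2n}\,\Psi(c')$. Since $\Psi(c')$ is almost surely finite, (8) follows.

**Part (i).** Choose $\gamma<c<c''<\liminf G(t)/\sqrt t$, and apply Lemma 3(b) with $h(\ell)=c''\sqrt\ell$. With $\kappa$ and $\Xi$ from that lemma, suppose
$$C\ge\kappa_1+\sup_{\ell\ge1}\big(2\kappa\ell^{2/5}-2(c''-c)\sqrt\ell\big).$$
Then $V(n)\le X_n+2\Xi$. Corollary 1 and (8) give $b(C)=0$.

**The bound $\gamma\ge1$.** Let $c>\gamma$ and let $j$ be a positive integer. From $2c\sqrt\ell\le c^2\ell/j+j$ we get
$$X_n\ge\max_{P\in\mathcal P_n}\sum_{J\in P}\big(|S(J)|-j-\kappa_1\big)-\frac{c^2n}j .$$
The maximum is $V(n)$ for a bufferless channel of capacity $j+\kappa_1$. Divided by $n$, it tends to $1/(j+\kappa_1+1)$. So (8) implies $c^2\ge j/(j+\kappa_1+1)$. Letting $j\to\infty$ gives $c\ge1$. ∎

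## E Proof of Theorem 3

**A balance identity.** Let $K^A$ and $K^B$ be the buffer sizes under PMDE, and put
$$Z=Q^A-K^A+K^B-C/2 .$$
Executions leave $Z$ unchanged. An arrival changes $Z$ by an independent fair sign, so it increases $Z^2$ by one in expectation.

Suppose an $A$-transaction is dropped and leaves $k$ transactions in its buffer. Then $Q^A=K^B=0$, so $Z$ moves from $-C/2-k-1$ to $-C/2-k$. Thus $Z^2$ falls by $C+1+2k$. Drops at $B$ are symmetric.

The number of unexpired transactions is Poisson with mean at most $\mathbb ED$, so $\mathbb EZ(t)^2$ is bounded in $t$. Therefore
$$(C+1)\,\mathbb ER(t)+2\,\mathbb E\sum_{\text{drops by time }t}k=t+O(1). \tag{9}$$
Also $\mathbb ER(t)/t\to b(C)$, by Corollary 1 and because $R(t)$ is at most the number of arrivals.

**An independence property.** Fix a time $s$, and call an $A$-transaction *late* if it expires after $s$. Deleting all late transactions changes none of the following up to and including time $s$:

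- the balances;
- the contents of $B$'s buffer;
- the non-late contents of $A$'s buffer.

To see this, argue by induction over the events. A late transaction is used only as the match for an expiring $B$-transaction, and only when no non-late $A$-transaction is pending. Without it, the $B$-transaction is dropped. In either case the $B$-transaction leaves its buffer and the balances stay the same.

Consequently, whether an $A$-transaction expiring at $s$ is dropped does not depend on the late transactions. These form a Poisson process independent of all the others.

Let $L(s,x)$ count the late transactions that arrive in $(s-x,s]$. Its mean is $G(\min(x,s))$. The Palm formula for Poisson processes gives
$$\mathbb E\sum_s L(s,x)=\mathbb E\sum_s G(\min(x,s)), \tag{10}$$
where $s$ runs over the times up to $t$ at which $A$-transactions are dropped. The identity remains true if both sums are restricted by a condition that does not involve the late transactions. Everything here applies equally to $B$.

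**Lower bound.** At a drop at time $s$, we have $k\le L(s,\infty)$. Also $2G(s)\le\mathbb ED$. Substituting (10) into (9) gives $1\le(C+1+\mathbb ED)\,b(C)$.

If $D$ is constant, every late transaction arrives after the one dropped at $s$. The dropped transaction was pending throughout and had an earlier expiration, so no late transaction was used as a match. Thus $k=L(s,\infty)$. Since $2G(s)=D$ for $s\ge D$, equality holds.

**Upper bound.** Call an $A$-transaction expiring at $s$ *crowded* if at least $C$ other $A$-transactions have expiration times in $(s-C,s)$. This condition does not involve the late transactions.

The expiration times in one direction form a Poisson process of intensity at most $1/2$. By the Chernoff bound, the expected number of crowded transactions of either direction expiring by time $t$ is at most
$$t\,\mathbb P\big(\mathrm{Poisson}(C/2)\ge C\big)\le t\,(\sqrt e/2)^C\le t\,(0.83)^C .$$

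Suppose an $A$-transaction that is not crowded is dropped at $s$. A late transaction can be used as a match only when $Q^A=C$. From there, $Q^A$ needs at least $C$ expirations of $A$-transactions to reach zero. So no late transaction was used during $(s-C,s]$, and $k\ge L(s,C)$.

Applying (10) to the uncrowded drops in both directions gives
$$\mathbb E\sum_{\text{drops by time }t}k\ \ge\ G(C)\,\big(\mathbb ER(t)-t\,(0.83)^C\big)-O(1),$$
where the last term accounts for drops before time $C$. Substituting into (9) and letting $t\to\infty$,
$$\big(C+1+2G(C)\big)\,b(C)\le1+2G(C)\,(0.83)^C .$$
Since $2G(C)=\mathbb E\min(D,C)\le C$, this is the stated upper bound. The asymptotic formula follows because $\mathbb E\min(D,C)\to\mathbb ED$ and $C^2(0.83)^C\to0$. ∎
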